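\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{array}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\allowdisplaybreaks

\begin{document}

\title{The Minimum Joint Leakage of the Discrete \\ CEO Problem with Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study privacy leakage in the Chief Executive Officer (CEO) problem when many agents observe a finite-alphabet memoryless source through independent copies of one discrete channel and their rates are unconstrained. The distortion measure is general, and both the decoder and an eavesdropper may have side information. For an eavesdropper who taps all links, we determine the limit of the minimum leakage as the number of agents grows, at every distortion above the smallest possible one. The limit is the single-letter leakage of one centralized encoder that sees the identifiable part of the source without noise, although the agents neither communicate nor share a key. An eavesdropper who taps only some links obtains asymptotically a proportional share of this value if, for instance, the decoder's side information is less noisy than hers. The main tool is a code that discloses any function of an identifiable source and a vanishing rate of other information, even when each agent's observation is independent of that function. Berger--Tung coding misses the limit with any number of agents, already for a uniform bit seen through binary symmetric channels at a positive Hamming distortion below the crossover probability. Finally, for computing a function of an identifiable source with small error, a linear-algebraic test decides whether the excess leakage is zero with finitely many agents or decays polynomially in their number.
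\end{abstract}

\begin{IEEEkeywords}
Berger--Tung coding, eavesdropper, function computation, privacy leakage, the CEO problem.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} the Chief Executive Officer (CEO) problem of Berger, Zhang, and Viswanathan \cite{bzv}, agents hold independently corrupted versions of a hidden source and report separately to a decoder. The founding question was what the agents lose by being unable to convene. Many agents who pool their data can remove the noise and then act as one encoder. Separate agents with strictly positive observation channels cannot drive the error to zero at any finite sum rate, however numerous they are \cite{bzv}. This paper asks the same question with privacy leakage in place of rate. A typical setting is a large network of cheap, unreliable sensors whose reports should let a control unit reconstruct a coarse picture of a scene and should reveal as little else as possible.

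\subsection{Related Works}
The standard scheme for the CEO problem is that of Berger and Tung \cite{berger,tung}, in which every agent quantizes and bins its own observation. It is optimal for the quadratic Gaussian problem \cite{oohama,ptr} and under logarithmic loss (log-loss) \cite{cw}, but not for multiterminal source coding in general \cite{km,wka}. The rate lost by separate encoding is studied further in \cite{akg}.

For a single encoder, the minimum leakage to an eavesdropper (Eve) with side information (SI) was found by Prabhakaran and Ramchandran \cite{pr} in the lossless case and by Villard and Piantanida \cite{vp} in the lossy case. Naghibi, Salimi, and Skoglund \cite{nss} added Eve to the two-agent CEO problem, letting her tap one link, and gave inner and outer bounds. Yachongka, Yagi, and Ochiai \cite{yyo}, whose work is our starting point, derived new outer bounds and solved the log-loss case without SI at Eve. Among the questions they left open are the joint leakage of all links, more than two agents, SI at the decoder, and the binary problem under Hamming distortion.

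Perfect privacy for one observer is governed by a linear dependence condition \cite{cmm,rg}, and local privacy mappings for decentralized detection are designed in \cite{st}. In cryptography, separate parties can reveal a function of their inputs and nothing more if they share a key unknown to the receiver \cite{fkn}. No such key is available here.

\subsection{Motivations}
The log-loss region of \cite{yyo} has a notable feature. Its sum-rate bound contains terms that pay for quantizing the observation noise, whereas its sum-leakage bound is $H(X)-D$, the value for a centralized encoder. Bits that describe noise cost rate but reveal nothing about the source. This suggests that separation might be free when the cost is leakage.

Log-loss without SI is a weak test of this idea, because there every bit about the source is equally useful. Under another distortion measure, the agents must reveal a particular quantization of a source that none of them sees. The usual way to overcome noise is to average many reports, but averaging reveals the source itself.

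The obstacle can be more severe. Let $X$ be uniform on $\{0,1,2\}$, and let each agent observe a bit $Y$ with
\begin{align}
\Pr\{Y=1|X=x\}=\frac{x+1}{4}. \label{example}
\end{align}
Suppose that the CEO wants $F=\mathbf 1\{X=1\}$ and that the distinction between $0$ and $2$ is private. The whole observation of any one agent is independent of the sequence $F^n$. Hence a message that is independent of $X^n$ given $F^n$ is independent of $X^n$ altogether. We show that the agents can nevertheless convey $F^n$ while the leakage beyond $F^n$ has vanishing rate.

\subsection{Main Contributions}
All results concern finite source and observation alphabets, conditionally independent and identically distributed (i.i.d.) observations, and distortions above the minimum. We place no limit on the sum rate. For each accuracy our codes need a finite sum rate that does not depend on the number $m$ of agents.
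\begin{itemize}
\item If distinct source symbols give distinct observation laws, sufficiently many agents can disclose any function of the source with an arbitrarily small rate of additional information (Theorem \ref{th-disc}). The guarantee holds for every source sequence.
\item When Eve taps all links, the minimum leakage converges, as $m\to\infty$, to the centralized single-letter value. This holds for every observation channel, every distortion measure, and arbitrary SI at Eve and at the decoder (Theorem \ref{th-joint}).
\item When Eve taps $s$ links, the leakage is asymptotically $s/m$ times that value if the decoder's SI is less noisy than hers, or if hers is a function of the identifiable part of the source (Theorem \ref{th-part}).
\item Berger--Tung coding stays bounded away from the limit, uniformly in $m$, for the binary symmetric problem at any positive Hamming distortion below the crossover probability (Theorem \ref{th-bsc}).
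\item For computing a function of an identifiable source with small error, we determine exactly when finitely many agents achieve zero excess leakage. In all other cases the excess lies between two negative powers of $m$ (Theorem \ref{th-dich}). In one example it is asymptotic to $1/m$ (Proposition \ref{pr-share}).
\end{itemize}
We do not determine the trade-off at a fixed sum rate, and the two-agent problem of \cite{nss,yyo} with SI at Eve is not settled here.

We write $X^n=(X_1,\dots,X_n)$, $X_{t+1}^n=(X_{t+1},\dots,X_n)$, and $X^{n\backslash t}$ for $X^n$ with $X_t$ deleted. Also, $[1:m]=\{1,\dots,m\}$, $J_{\mathcal S}=(J_k:k\in\mathcal S)$, and $h$ is the binary entropy function. The symbol $\log$ has base two, and $\ln$ is the natural logarithm.

Section \ref{sec2} sets up the problem. Section \ref{sec3} gives the results for a general distortion measure. Section \ref{sec4} treats Berger--Tung coding and the number of agents needed, and Section \ref{sec5} lists open problems. The longer proofs are in the appendices.

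\section{System Model and Problem Formulation}\label{sec2}
\subsection{System Model}
The triples $(X_t,Z_t,T_t)$ are i.i.d.\ on finite alphabets, with $P_X(x)>0$ for all $x$. Here $X^n$ is the hidden source, $Z^n$ is the SI of Eve, and $T^n$ is the SI of the decoder. Agent $k\in[1:m]$ observes $Y_k^n$ through a memoryless channel $W$ with finite output alphabet $\mathcal Y$, so each letter has the law
\begin{align}
\textstyle P_{XZT}(x,z,t)\prod_{k=1}^m W(y_k|x).
\end{align}
We call $W(\cdot|x)$ a row of $W$, and we assume that not all rows are equal. No number of agents can tell apart two symbols with the same row. We therefore let $\tilde X=W(\cdot|X)$, with alphabet $\tilde{\mathcal X}$, and call it the \emph{identifiable part} of the source. If the rows are distinct, then $\tilde X$ is equivalent to $X$ and the source is \emph{identifiable}. The rows need not be linearly independent.

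Agent $k$ sends $J_k=f_k(Y_k^n)\in\mathcal J_k$, where $f_k$ is deterministic. We write $J=J_{[1:m]}$. The CEO forms $\hat X^n$ from $(J,T^n)$. The distortion measure is any map $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$, where the set $\hat{\mathcal X}$ may be infinite. Log-loss is the case in which $\hat{\mathcal X}$ consists of the strictly positive distributions on $\mathcal X$ and $d(x,\hat x)=-\log\hat x(x)$. Eve knows the code and observes $Z^n$ together with any $s$ of the $m$ messages.

\subsection{Problem Formulation}
\begin{Definition}\label{def1}
Given $1\le s\le m$, a triple $(R,L,D)$ is achievable if, for every $\delta>0$ and all large $n$, some code satisfies
\begin{align}
\textstyle\sum_{k=1}^m\log|\mathcal J_k|&\le n(R+\delta),\\
\max_{|\mathcal S|=s} I(X^n;J_{\mathcal S}|Z^n)&\le n(L+\delta),\label{leak}\\
\textstyle\sum_{t=1}^n\mathbb E[d(X_t,\hat X_t)]&\le n(D+\delta).
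\end{align}
The infimum of such $L$ is denoted by $L_{m,s}(R,D)$, and $L_{m,s}(D)=\inf_R L_{m,s}(R,D)$.
\end{Definition}
For $m=2$ and $s=1$, \eqref{leak} is the privacy constraint of \cite{yyo} with equal budgets. For $s=m$ it bounds the joint leakage.

\begin{Definition}\label{def2}
A triple $(V,U,\hat x)$ is admissible for $D$ if $V$ and $U$ have finite alphabets, $V-U-\tilde X-(X,Z,T)$ is a Markov chain, and $\mathbb E[d(X,\hat x(U,T))]\le D$. The centralized leakage is
\begin{align}
L^*(D)=\inf\big\{I(X;V|Z)+I(X;U|V,T)\big\},\label{lstar}
\end{align}
where the infimum is over the triples admissible for $D$.
\end{Definition}
Let $D_{\min}=\inf_{\hat x}\mathbb E[d(X,\hat x(\tilde X,T))]$. For $D>D_{\min}$, $L^*(D)$ is finite. Adjoining a time-sharing variable to $V$ and $U$ shows that it is convex, and so it is continuous on $(D_{\min},\infty)$.

\subsection{Relation to Previous Works}
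\begin{table}[t]
\centering
\caption{Settings of the Closest Works}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Work & Agents & Tapped links & Rates\\
\hline
\cite{bzv} & $m\to\infty$ & none & constrained\\
\cite[Theorem 3]{vp} & one, noiseless & all & constrained\\
\cite{nss}, \cite{yyo} & two & one & constrained\\
This paper & $m\to\infty$ & all, or $s$ & unconstrained\\
\hline
\end{tabular}
\end{table}
Table \ref{tab} compares the settings. The name of $L^*$ comes from the following result, restated in terms of leakage.
\begin{Theorem}[{\cite[Theorem 3]{vp}}]\label{th-vp}
If $m=1$, $Y_1=X$, and $\hat{\mathcal X}=\mathcal X$, then $L_{1,1}(D)=L^*(D)$ for $D>D_{\min}$.
\end{Theorem}
Thus the expression \eqref{lstar} is known. Our contribution is that separate noisy agents approach it. We also use the strong functional representation lemma of Li and El Gamal in its conditional form.
\begin{Lemma}[{\cite[Theorem 1 and (2)]{le}}]\label{sfrl}
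Let $A,B,C$ have finite alphabets. There is a finite random variable $Q$, independent of $(A,C)$, such that $B$ can be represented as a function of $(A,C,Q)$ and
\begin{align}
I(A;Q|B,C)\le\log\big(I(A;B|C)+1\big)+4.
\end{align}
\end{Lemma}

\section{Inner and Outer Bounds for General Distortion Measure}\label{sec3}
\subsection{Disclosing a Function of the Source}
The following theorem is the core of the paper. It allows each agent to toss private coins, which are removed later (Lemma \ref{derand}). For a function $\phi$ on $\mathcal X$, put $\phi^n(x^n)=(\phi(x_1),\dots,\phi(x_n))$.

\begin{Theorem}\label{th-disc}
Let $W$ have distinct rows, let $j=|\mathcal X|\ge2$, and let $\phi$ be any function on $\mathcal X$. There is a constant $K=K(W,\phi)$ with the following property. For every integer $N\ge2$ and every $\beta\in(0,1)$, at block length $n=N^j$, there are $m\le N^K\log(2/\beta)$ independent stochastic encoders $Y_k^n\mapsto B_k\in\{-1,1\}$, a decoder, and a map $\sigma:\mathcal X^n\to\Sigma$ such that
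\begin{enumerate}
\item for every $x^n$, the decoder recovers $\phi^n(x^n)$ from $B_{[1:m]}$ with probability at least $1-\beta$;
\item the law of $B_{[1:m]}$ given $X^n=x^n$ depends only on $(\phi^n(x^n),\sigma(x^n))$;
\item $\frac1n\log|\Sigma|\le j^2\log(N+1)/N$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{apA}. We explain the idea for \eqref{example}, where a two-dimensional array suffices. The statistic $g(Y)=4Y-2$ has mean $\psi(x)=x-1$, and $F=1-\psi(X)^2$. An unbiased estimate of $\psi(x_t)^2$ would require two looks at the same symbol, and an agent has only one. Arrange the block as an $N\times N$ array. Each agent sums $g(Y_\tau)g(Y_{\tau'})$ over all $\tau$ in the row of $t$ and all $\tau'$ in the column of $t$, omitting the pair $\tau=\tau'=t$. The mean of this sum is
\begin{align*}
(\text{row sum of }\psi)\times(\text{column sum of }\psi)-\psi(x_t)^2 .
\end{align*}
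The wanted term appears as the omitted summand. The row and column sums carry only $O(N\log N)$ bits about $N^2$ symbols, so they can be revealed as well. Finally, an agent sends a coin whose bias is proportional to its statistic, and the law of this coin depends on the source only through the mean. In general we use $j$ hyperplanes that meet in one point.
\end{proof}

Reporting a bounded statistic by a biased coin is randomized response \cite{warner,djw}. Sums over distinct indices are U-statistics \cite{hoeffding}, and we expand them by M\"obius inversion \cite{rota}. These tools are classical. The new step is the arrangement of indices, which makes every unwanted term a function of a label of vanishing rate.

\subsection{Inner and Outer Bounds}
\begin{Proposition}\label{pr-in}
Let $(V,U,\hat x)$ be admissible for $D'$, and let $\epsilon>0$. There are $R<\infty$ and $m_0$ such that, for all $m\ge m_0$ and $s\in[1:m]$,
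\begin{align}
L_{m,s}(R,D'+\epsilon)&\le I(X;V|Z)+\epsilon\nonumber\\
&\quad+\frac sm\big(I(X;U|V,T)+\epsilon\big).\label{inner}
\end{align}
If $V$ is constant, the terms $I(X;V|Z)+\epsilon$ can be deleted.
\end{Proposition}
\begin{proof}
See Appendix \ref{apB}. We fix two vector quantizers of the hidden source, one for $V$ and one for $U$. No agent can evaluate them, but by Theorem \ref{th-disc} two groups of agents can disclose their values. The second group also bins its messages, and the roles rotate among the agents.
\end{proof}

\begin{Proposition}\label{pr-out}
For all $1\le s\le m$ and $D>D_{\min}$,
\begin{align}
L_{m,s}(D)\ge\frac sm L^*(D).
\end{align}
For $s=m$, the bound holds even if the agents pool their observations.
\end{Proposition}
\begin{proof}
See Appendix \ref{apC}.
\end{proof}

\subsection{Tight Bounds for Many Agents}
\begin{Theorem}\label{th-joint}
Let $P_{XZT}$, $W$, and $d$ be as in Section \ref{sec2}, and let $D>D_{\min}$. Then
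\begin{align}
\lim_{m\to\infty}L_{m,m}(D)=L^*(D).
\end{align}
More precisely, for each $\epsilon>0$ there are $R<\infty$ and $m_0$ such that $L_{m,m}(R,D)\le L^*(D)+\epsilon$ for all $m\ge m_0$. If $\hat{\mathcal X}$ is finite and the distinct rows of $W$ are linearly independent, then
\begin{align}
L_{m,m}(D)=L^*(D)+O\Big(\frac{\log\log m}{\log m}\Big).\label{speed}
\end{align}
\end{Theorem}
\begin{proof}
By continuity, choose $D'\in(D_{\min},D)$ and a triple admissible for $D'$ whose value in \eqref{lstar} is at most $L^*(D)+\epsilon/2$. Apply Proposition \ref{pr-in} with $\min\{\epsilon/4,D-D'\}$ in place of $\epsilon$. Proposition \ref{pr-out} gives the converse. The estimate \eqref{speed} is proved in Appendix \ref{apB3}.
\end{proof}

Recall that $T$ is less noisy than $Z$ if $I(V;T)\ge I(V;Z)$ whenever $V-X-(Z,T)$. This includes the case of no SI at Eve. Let $R_{\rm WZ}(D)=\inf I(X;U|T)$, over the triples admissible for $D$, be the Wyner--Ziv function of an encoder that observes $\tilde X$.

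\begin{Theorem}\label{th-part}
Let $D>D_{\min}$. As $m\to\infty$, the following hold uniformly in $s\in[1:m]$.
\begin{enumerate}
\item If $T$ is less noisy than $Z$, then
\begin{align}
\frac ms L_{m,s}(D)\to L^*(D)=R_{\rm WZ}(D).
\end{align}
\item If $Z$ is a function of $\tilde X$, then $L_{m,s}(D)-\frac smL^*(D)\to0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
In case 1), $I(X;V|Z)\ge I(X;V|T)$. Hence the objective in \eqref{lstar} is at least $I(X;U|T)$, with equality for constant $V$. In case 2), the Markov chain gives
\begin{align*}
I(X;V|Z)+I(X;U|V,T)\ge I(X;U|Z,T).
\end{align*}
The right side is the objective of the admissible pair $V'=Z$, $U'=(U,Z)$, for which $I(X;V'|Z)=0$. In both cases the claim now follows from Propositions \ref{pr-in} and \ref{pr-out} and the continuity of $L^*$.
\end{proof}

In particular, for an identifiable source without any SI, the per-link leakage of \cite{yyo} satisfies $mL_{m,1}(D)\to R(D)$, where $R(D)$ is Shannon's rate-distortion function. For log-loss with SI at Eve we obtain the following.
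\begin{Corollary}
For an identifiable source, constant $T$, log-loss, and $D>0$,
\begin{align}
\lim_{m\to\infty}L_{m,m}(D)=\inf_{\substack{U-X-Z\\ H(X|U)\le D}}I(X;U|Z).
\end{align}
\end{Corollary}
\begin{proof}
Since $I(X;U|V)\ge I(X;U|V,Z)$, the choice $V=U$ is optimal in \eqref{lstar}. The infimum of the log-loss given $U$ is $H(X|U)$. It need not be attained, but this is immaterial because the right side is convex, and thus continuous, for $D>0$.
\end{proof}

\section{Statement of Results for Berger--Tung Coding and Finitely Many Agents}\label{sec4}
\subsection{Preliminaries}
In this section $T$ is constant. In Berger--Tung coding, the CEO decodes a codeword $U_k^n$ from each agent, and so does an eavesdropper who taps all links. The corresponding single-letter leakage is
\begin{align}
L^{\rm BT}(D)=\inf I(X;U_1,\dots,U_m|Z,Q).\label{bt}
\end{align}
The infimum is over \emph{all} $m$, all finite time-sharing variables $Q$, all test channels $P_{U_k|Y_kQ}$ with finite alphabets, and all maps $\hat x$ with $\mathbb E[d(X,\hat x(U_{[1:m]},Q))]\le D$. For $m=2$ and constant $Z$, the objective is the sum-leakage expression in the inner bound of \cite[Theorem 2]{yyo} with constant $V_1$ and $V_2$.

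\subsection{Binary Sources Under Hamming Distortion}
\begin{Theorem}\label{th-bsc}
Let $X$ be a uniform bit, let $W$ be binary symmetric with crossover probability $p\in(0,1/2)$, let $Z$ be constant, and let $d$ be the Hamming distortion. For $0<D<p$,
\begin{align}
L^{\rm BT}(D)>1-h(D)=\lim_{m\to\infty}L_{m,m}(D).
\end{align}
\end{Theorem}
\begin{proof}
See Appendix \ref{apD}. Optimality requires a log-likelihood ratio with two values. A sum of independent terms, each of smaller range, cannot approximate such a variable.
\end{proof}
The range of $D$ is sharp. For $p\le D\le1/2$, one agent with a binary symmetric test channel attains $1-h(D)$.

\subsection{Function Computation}\label{sec-fn}
Let the source be identifiable, and suppose that the CEO wants $F=\phi(X)$, so that $d(x,\hat x)=\mathbf 1\{\hat x\ne\phi(x)\}$. Take $Z=F$ and write $L_m(D)=L_{m,m}(D)$. This is the least rate $\frac1nI(X^n;J|F^n)$ of information released beyond $F^n$, which we call the excess leakage. Here $L^*(D)=0$. Consider the linear space
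\begin{align}
\mathcal W=\big\{x\mapsto\mathbb E[g(Y)|X=x]\ :\ g:\mathcal Y\to\mathbb R\big\}.
\end{align}
We call $F$ \emph{estimable} if some $\psi\in\mathcal W$ has the same level sets as $\phi$.

\begin{Theorem}\label{th-dich}
In this setting there are positive constants $c$, $C$, and $D_0$, depending only on $(P_X,W,\phi)$, such that the following hold for $0<D\le D_0$ and $m\ge C\log(2/D)$.
\begin{enumerate}
\item If $F$ is estimable, then $L_m(D)=0$.
\item If $F$ is not estimable, then
\begin{align}
\frac{c}{m^2}\le L_m(D)\le C\Big(\frac{\log(2/D)}{m}\Big)^{c}.
\end{align}
\item If $F$ is not estimable and all entries of $W$ are positive, then also $L_m(D)\ge c/m$ and $L^{\rm BT}(D)\ge c$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{apE}. The lower bounds come from a comparison of two conditional mutual informations for one agent, which extends to all block lengths.
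\end{proof}

In \eqref{example}, $\mathcal W$ consists of the affine functions of $x$, so case 3) applies. The optimal excess leakage tends to zero, while that of Berger--Tung coding does not. Case 2) also shows that the label $\sigma$ in Theorem \ref{th-disc} cannot be omitted in general.

We close with an example in which the dependence on $m$ is determined to first order.
\begin{Proposition}\label{pr-share}
Let $X=(X^{(0)},X^{(1)})$ consist of two independent uniform bits, and let $F=X^{(0)}\oplus X^{(1)}$. Let $Y=(S,X^{(S)})$, where $S$ is an independent uniform bit. For integers $1\le r\le m-2$,
\begin{align}
\frac{1-h(2^{-r})}{m-1}\le L_m(2^{-r})\le\frac{1}{m-1-r}.
\end{align}
Hence $mL_m(2^{-r})\to1$ if $r\to\infty$ and $r/m\to0$.
\end{Proposition}
\begin{proof}
Each $J_k$ is independent of $F^n$. Thus $I(F^n;J_1)=0$, and for $k\ge2$,
\begin{align*}
I(F^n;J_k|J_{[1:k-1]})&\le I(F^n,J_{[1:k-1]};J_k)\\
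&=I(J_{[1:k-1]};J_k|F^n)\\
&\le I(X^n;J|F^n),
\end{align*}
where the last step uses $J_{[1:k-1]}-X^n-J_k$. Summing over $k$ and applying Fano's inequality gives the lower bound.

For the upper bound we use a common parity check, in the spirit of \cite{km}. Let $n=m-1-r$. Agent $k$ sends $S_k^n$ and the parity of its $n$ observed bits. This parity equals $\kappa\oplus\langle S_k^n,F^n\rangle$, where $\kappa=\bigoplus_tX^{(0)}_t$. Given $F^n$, the messages depend on $X^n$ only through the bit $\kappa$, so $I(X^n;J|F^n)\le1$. Subtracting the first parity from the others gives $m-1$ linear equations for $F^n$ with independent uniform coefficient vectors. They fail to determine $F^n$ with probability at most $2^{n-(m-1)}=2^{-r}$. Repeating this code proves the claim.
\end{proof}

\section{Conclusions and Open Problems}\label{sec5}
For discrete sources, identical observation channels, and unconstrained rates, separation of the agents costs no joint leakage in the limit of many agents. The limit is reached by letting the agents jointly disclose one quantization of the hidden source. Single-letter quantization of the individual observations does not reach it in general. Several questions remain.
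\begin{itemize}
\item For the binary problem with $0<D<p$, we have no lower bound to accompany \eqref{speed}. Is the number of agents needed for a gap $\epsilon$ exponential in a power of $1/\epsilon$?
\item What is the exact power of $m$ in case 2) of Theorem \ref{th-dich}?
\item For $s/m\to\alpha\in(0,1)$ and general SI, Propositions \ref{pr-in} and \ref{pr-out} give bounds that need not agree. What is the limit?
\item Our codes use a large sum rate. How does the leakage depend on the sum rate when the number of agents is unlimited?
\end{itemize}

\appendices
\section{Proof of Theorem \ref{th-disc}}\label{apA}
We first show that the agents can disclose the means of any statistics and nothing else.
\begin{Lemma}\label{coins}
Let $A_1,\dots,A_r:\mathcal Y^n\to[-M,M]$, and put $\mu(x^n)=(\mathbb E[A_i(Y^n)|X^n=x^n])_{i\in[1:r]}$. Suppose that distinct values of $\mu$ are at distance at least $\gamma>0$ in the maximum norm. Then $r\lceil8M^2\gamma^{-2}\ln(2r/\beta)\rceil$ agents can send one bit each so that the law of the bits depends only on $\mu(x^n)$, and $\mu(x^n)$ is decoded with error probability at most $\beta$ for every $x^n$.
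\end{Lemma}
\begin{proof}
Assign $\nu=\lceil8M^2\gamma^{-2}\ln(2r/\beta)\rceil$ agents to each $i$. Such an agent sends $1$ with probability $(1+A_i(Y_k^n)/M)/2$ and $-1$ otherwise. Given $x^n$, the bits are independent with means $\mu_i(x^n)/M$, which proves the first claim. By Hoeffding's inequality, $M$ times the average of group $i$ differs from $\mu_i(x^n)$ by $\gamma/2$ or more with probability at most $2\exp(-\nu\gamma^2/(8M^2))\le\beta/r$. If this happens for no $i$, the nearest value of $\mu$ is the true one.
\end{proof}

\noindent\emph{i) A multilinear extension of $\phi$}: Relabel the values of $\phi$ as integers. For $g:\mathcal Y\to\mathbb R$, let $\psi(x)=\mathbb E[g(Y)|X=x]$. As the rows are distinct, the $g$ for which $\psi$ is not injective form a finite union of proper subspaces. Fix $g$ outside this union. Lagrange interpolation gives $\phi(x)=\sum_{r=0}^{j-1}\alpha_r\psi(x)^r$. Define
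\begin{align}
G(y_1,\dots,y_j)&=\textstyle\sum_{r=0}^{j-1}\alpha_r\,g(y_1)\cdots g(y_r),\\
\Gamma(x_1,\dots,x_j)&=\textstyle\sum_{r=0}^{j-1}\alpha_r\,\psi(x_1)\cdots\psi(x_r).
\end{align}
Then $\Gamma(x,\dots,x)=\phi(x)$. For \emph{distinct} positions $\tau_1,\dots,\tau_j$, memorylessness gives
\begin{align}
\mathbb E[G(Y_{\tau_1},\dots,Y_{\tau_j})|x^n]=\Gamma(x_{\tau_1},\dots,x_{\tau_j}).\label{multi}
\end{align}

\noindent\emph{ii) The label $\sigma$}: Identify $[1:n]$ with the grid $[1:N]^j$. A line is a set of $N$ positions that agree in all coordinates but one. Let $\sigma(x^n)$ list the types of $x^n$ on all $jN^{j-1}$ lines. A line has at most $(N+1)^j$ possible types, which gives property 3).

For a line $\ell$ and $r\in[1:j-1]$, define the statistic
\begin{align}
A_{\ell,r}=\sum_{\mathcal I\subseteq\ell,\,|\mathcal I|=r}\ \prod_{\tau\in\mathcal I}g(Y_\tau).
\end{align}
Its mean is the $r$th elementary symmetric polynomial $e_r$ of $(\psi(x_\tau))_{\tau\in\ell}$. This is a function of $\sigma(x^n)$.

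\noindent\emph{iii) The statistic of a position}: For a position $t$, let $\mathcal H_i(t)$ be the set of positions whose $i$th coordinate equals that of $t$. Define
\begin{align}
A_t=\sum_{\substack{\tau_i\in\mathcal H_i(t),\ i\in[1:j]\\ \tau_1,\dots,\tau_j\ \text{distinct}}}G(Y_{\tau_1},\dots,Y_{\tau_j}).
\end{align}
For a partition $\pi$ of $[1:j]$, let $c_\pi=\prod_{\mathcal C\in\pi}(-1)^{|\mathcal C|-1}(|\mathcal C|-1)!$. M\"obius inversion on the partition lattice \cite{rota} states that
\begin{align*}
\mathbf 1\{\tau_i\text{ distinct}\}=\sum_\pi c_\pi\mathbf 1\{\tau_i\text{ constant on each }\mathcal C\in\pi\}.
\end{align*}
Together with \eqref{multi}, this gives $\mathbb E[A_t|x^n]=\sum_\pi c_\pi S_\pi$. Here $S_\pi$ is the sum of $\Gamma(x_{\tau_1},\dots,x_{\tau_j})$ in which, separately for each $\mathcal C\in\pi$, the common value of $(\tau_i)_{i\in\mathcal C}$ ranges over
\begin{align*}
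\mathcal H_{\mathcal C}(t)=\textstyle\bigcap_{i\in\mathcal C}\mathcal H_i(t).
\end{align*}
Therefore $S_\pi$ depends only on the types of $x^n$ on the sets $\mathcal H_{\mathcal C}(t)$, $\mathcal C\in\pi$.

If $\mathcal C\ne[1:j]$, then $\mathcal H_{\mathcal C}(t)$ is a disjoint union of lines in a direction outside $\mathcal C$, so its type is determined by $\sigma(x^n)$. Thus $S_\pi$ is a function of $\sigma(x^n)$ whenever $\pi$ has at least two blocks. For the one-block partition, $\mathcal H_{[1:j]}(t)=\{t\}$ and $S_\pi=\phi(x_t)$. We conclude that, for some function $\Phi_t$,
\begin{align}
\mathbb E[A_t|x^n]=(-1)^{j-1}(j-1)!\,\phi(x_t)+\Phi_t(\sigma(x^n)).\label{key}
\end{align}

\noindent\emph{iv) Separation}: Let $\mu(x^n)$ be the vector of means of all $A_{\ell,r}$ and all $A_t$. By ii) and \eqref{key}, it is a function of $(\phi^n(x^n),\sigma(x^n))$. Below, $O(1)$ depends only on $(W,\phi)$, and constant factors are absorbed into powers of $N\ge2$. There are $N^{O(1)}$ statistics, each bounded by $N^{O(1)}$. Take two sequences with different values of $(\phi^n,\sigma)$.

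If their labels $\sigma$ agree, then by \eqref{key} the means of some $A_t$ differ by at least $1$. Otherwise their types differ on some line $\ell$. The power sums $P_r=\sum_{\tau\in\ell}\psi(x_\tau)^r$, $0\le r\le j-1$, are obtained from the integer symbol counts by a fixed invertible Vandermonde matrix. Since $P_0=N$ for both sequences, some $P_r$ with $r\ge1$ differs by at least a positive constant. By Newton's identities, $P_r$ is a fixed polynomial in $e_1,\dots,e_r$. These arguments are bounded by $N^{O(1)}$, so the polynomial has Lipschitz constant $N^{O(1)}$ on their range. Hence some $e_i$ differs by at least $N^{-O(1)}$.

So $\mu$ determines $(\phi^n,\sigma)$, and Lemma \ref{coins} applies with $\gamma=N^{-O(1)}$. This gives properties 1) and 2) with $m\le N^{O(1)}\log(2/\beta)$. \qed

\section{Proof of Proposition \ref{pr-in} and of \eqref{speed}}\label{apB}
\subsection{Removing Randomness}
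A \emph{randomized code} may use independent private randomness at each agent. It may also use a finite public variable $Q$, independent of everything else, on which the maps and message sets can depend.
\begin{Lemma}\label{derand}
Suppose that a randomized code of length $n$ has distortion at most $D$, that $\mathbb E[\sum_k\log|\mathcal J_k|]\le nR$, and that $I(X^n;J_{\mathcal S}|Z^n,Q)\le nL$ whenever $|\mathcal S|=s$. Then $(R,L,D)$ is achievable.
\end{Lemma}
\begin{proof}
Associate with a code the vector formed by its sum rate, its distortion, and its leakage rates for all $\mathcal S$. Concatenating codes on disjoint blocks averages these vectors. Hence the closure $\mathcal K$ of the set of vectors of deterministic codes is convex. Each point of $\mathcal K$ is approached at all large lengths, by repeating a code and reproducing the leftover symbols by a fixed letter. It suffices to show that the vector of the given code lies in $\mathcal K$, and by convexity we may assume that $Q$ is constant.

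Repeat the code $\nu$ times independently, and omit the superscript $\nu n$. By Lemma \ref{sfrl}, we can write $J_k=f_k(Y_k,\Omega_k)$. The finite variables $\Omega_k$ are independent of each other and of all observations and sources, and $I(Y_k;\Omega_k|J_k)=O(\log\nu)$. The joint law of the sources and messages is unchanged. Since the pairs $(J_k,\Omega_k)$ and $Z$ are conditionally independent given $X$,
\begin{align*}
&I(X;J_{\mathcal S}|Z,\Omega_{[1:m]})-I(X;J_{\mathcal S}|Z)\\
&=\sum_{k\in\mathcal S}I(J_k;\Omega_k|X)-I(J_{\mathcal S};\Omega_{\mathcal S}|Z)\\
&=\sum_{k\in\mathcal S}I(J_k,X;\Omega_k)-I(J_{\mathcal S},Z;\Omega_{\mathcal S})\\
&\overset{\rm(a)}\le\sum_{k\in\mathcal S}\big\{I(J_k,Y_k;\Omega_k)-I(J_k;\Omega_k)\big\}=O(\log\nu),
\end{align*}
where (a) uses $X-Y_k-(J_k,\Omega_k)$ and the independence of the $\Omega_k$. For each value of $\Omega_{[1:m]}$ the code is deterministic, so the average vector lies in $\mathcal K$. The difference displayed above is also nonnegative, since $\Omega_{[1:m]}$ is independent of $(X,Z)$. Letting $\nu\to\infty$ finishes the proof.
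\end{proof}

\subsection{Proof of Proposition \ref{pr-in}}\label{apB2}
\noindent\emph{i) Quantizers of the hidden source}: Fix $b$, and let $c_b=\log(b\log|\mathcal X|+1)+4$. Apply Lemma \ref{sfrl} twice to $b$ i.i.d.\ copies of $(\tilde X,V,U)$. This gives
\begin{align*}
V^b=g_1(\tilde X^b,Q_1),\qquad U^b=g_2(\tilde X^b,V^b,Q_2),
\end{align*}
with $I(\tilde X^b;Q_1|V^b)\le c_b$ and $I(\tilde X^b;Q_2|U^b,V^b)\le c_b$. Take $Q_1$ and $Q_2$ independent of each other and of the sources, and make $Q=(Q_1,Q_2)$ public. Then $(X^b,Z^b,T^b,V^b,U^b)$ is i.i.d.\ with the prescribed law, and
\begin{align}
H(U^b|V^b,T^b,Q)&\le H(U^b|V^b,T^b,Q_2)\nonumber\\
&=I(\tilde X^b;U^b,Q_2|V^b,T^b)\nonumber\\
&\le bI(X;U|V,T)+c_b.\label{hu}
\end{align}
The last step uses $T^b-\tilde X^b-(Q,V^b,U^b)$, which implies $I(\tilde X^b;Q_2|U^b,V^b,T^b)\le I(\tilde X^b;Q_2|U^b,V^b)$. In the same way,
\begin{align}
H(V^b|Z^b,Q)\le bI(X;V|Z)+c_b.\label{hv}
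\end{align}

\noindent\emph{ii) Disclosure}: Given $Q=q$, both $V^b$ and $U^b$ are functions on $\tilde{\mathcal X}^b$. The $b$-fold product channel has distinct rows on this alphabet. Apply Theorem \ref{th-disc} to each of the two functions, with $j=|\tilde{\mathcal X}|^b$ and the same $N$ and $\beta$. Use two disjoint groups of agents, $\mathcal G_1$ for $V$ and $\mathcal G_2$ for $U$. As $q$ takes finitely many values, we may take the groups to be fixed, with $\mathcal G_1\cup\mathcal G_2=[1:m_0]$ and $\mathcal G_1$ listed first. Unused agents send a constant.

The block length is now $n=bN^j$. Boldface letters denote blocks of this length, and the same $q$ is used in all $N^j$ sub-blocks. Put $\zeta=\frac1n\log|\Sigma|$, which tends to $0$ as $N\to\infty$ for fixed $b$. By property 2) and \eqref{hv},
\begin{align}
I(\mathbf X;B_{\mathcal G_1}|\mathbf Z,Q)&\le H(\mathbf V|\mathbf Z,Q)+n\zeta\nonumber\\
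&\le n\big(I(X;V|Z)+c_b/b+\zeta\big).\label{g1}
\end{align}
Similarly, by property 2), \eqref{hu}, property 1), and Fano's inequality,
\begin{align}
&I(\mathbf X;B_{\mathcal G_2}|B_{\mathcal G_1},\mathbf T,Q)\le H(\mathbf U|B_{\mathcal G_1},\mathbf T,Q)+n\zeta\nonumber\\
&\le H(\mathbf U|\mathbf V,\mathbf T,Q)+H(\mathbf V|B_{\mathcal G_1},Q)+n\zeta\nonumber\\
&\le n\big(I(X;U|V,T)+c_b/b+\beta\log|\mathcal X|+\zeta\big)+1.\label{g2}
\end{align}
Here we used that $\mathbf V$ takes at most $|\mathcal X|^n$ values for each $q$.

\noindent\emph{iii) Binning}: Fix $q$ and $\eta\in(0,1)$, and run the above code on $\nu$ independent blocks. Agents in $\mathcal G_1$ send $J_k=B_k^\nu$. For $k\in\mathcal G_2$, put $O_k=(B_{[1:k-1]},\mathbf T)$. For large $\nu$, the Slepian--Wolf theorem \cite{sw} provides functions $J_k$ of $B_k^\nu$ with
\begin{align*}
\log|\mathcal J_k|\le\nu\big(H(B_k|O_k)+\eta\big),\quad H(B_k^\nu|J_k,O_k^\nu)\le\nu\eta,
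\end{align*}
such that the CEO decodes all bits successively with error probability at most $\eta$. Because $(B_k^\nu,J_k)-\mathbf X^\nu-O_k^\nu$, we also have $H(B_k^\nu|J_k,\mathbf X^\nu)\le\nu\eta$. Hence $H(J_k|\mathbf X^\nu)\ge\nu(H(B_k|\mathbf X)-\eta)$, and
\begin{align*}
I(\mathbf X^\nu;J_k)\le\nu\big(I(\mathbf X;B_k|O_k)+2\eta\big).
\end{align*}
By the chain rule,
\begin{align}
\sum_{k\in\mathcal G_2}I(\mathbf X^\nu;J_k)\le\nu\big(I(\mathbf X;B_{\mathcal G_2}|B_{\mathcal G_1},\mathbf T)+2m_0\eta\big).\label{sumg2}
\end{align}
Agents outside $[1:m_0]$ are silent. The messages and $\mathbf Z^\nu$ are conditionally independent given $\mathbf X^\nu$. So for every $\mathcal S$,
\begin{align}
I(\mathbf X^\nu;J_{\mathcal S}|\mathbf Z^\nu)\le\nu I(\mathbf X;B_{\mathcal G_1}|\mathbf Z)+\!\!\sum_{k\in\mathcal S\cap\mathcal G_2}\!\!I(\mathbf X^\nu;J_k).\label{anyS}
\end{align}

\noindent\emph{iv) Rotation and choice of parameters}: For $m\ge m_0$, shift the roles of the agents cyclically by a public uniform amount. Each role falls in a given set of $s$ agents with probability $s/m$. Average \eqref{anyS} over the shift and over $Q$, and use \eqref{g1}--\eqref{sumg2}. The leakage rate is at most
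\begin{align}
&I(X;V|Z)+\frac{c_b}{b}+\zeta+\frac sm\Big(I(X;U|V,T)+\frac{c_b}{b}\nonumber\\
&\qquad+\zeta+\beta\log|\mathcal X|+\frac{1+2m_0\eta}{n}\Big).\label{total}
\end{align}
The CEO decodes $\mathbf U$ in each block and outputs $\hat x(U_t,T_t)$. The distortion is at most $D'+(\beta+\eta)\bar d$, where $\bar d$ is the largest distortion over the finite range of $\hat x$. The sum rate is at most $R=2m_0$.

Choose $b$ large and $\beta$ small, then $N$ large, which fixes $m_0$, and finally $\eta$ small. Lemma \ref{derand} yields \eqref{inner}. If $V$ is constant, we omit $\mathcal G_1$, and the first three terms of \eqref{total} disappear. \qed

\subsection{Proof of \eqref{speed}}\label{apB3}
Linear independence gives a matrix $G_0$ with $\sum_yW(y|x)G_0(y,x')=\mathbf 1\{x=x'\}$ for $x,x'\in\tilde{\mathcal X}$. Let $K_0=\max_y\sum_{x'}|G_0(y,x')|$. Label the values of any function $\phi$ on $\tilde{\mathcal X}^b$ by integers in $[1:|\mathcal X|^b]$. The statistic
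\begin{align*}
A(y^b)=\sum_{x^b}\phi(x^b)\prod_{i=1}^bG_0(y_i,x_i)
\end{align*}
is unbiased for $\phi$ and is bounded by $(|\mathcal X|K_0)^b$. In step ii) of Appendix \ref{apB2} we may therefore use Lemma \ref{coins} directly, with $r=\gamma=1$, $n=b$, $\zeta=0$, and $\beta=1/b$. Then $m_0\le K_1^b$ for a constant $K_1=K_1(W)>1$.

Let $d_{\max}=\max d$ and $D'=D-2d_{\max}/b$. For large $b$, convexity gives $L^*(D')\le L^*(D)+O(1/b)$. Take a triple within $1/b$ of $L^*(D')$, and take $\eta\le\min\{1/b,1/m_0\}$. The distortion is at most $D$, and for $s=m$ the quantity \eqref{total} is at most $L^*(D)+O(\log b/b)$. The choice $b=\lfloor\log m/\log K_1\rfloor$ and Proposition \ref{pr-out} prove \eqref{speed}. \qed

\section{Proof of Proposition \ref{pr-out}}\label{apC}
Conditional independence gives
\begin{align*}
I(X^n;J_{\mathcal S}|Z^n)=H(J_{\mathcal S}|Z^n)-\sum_{k\in\mathcal S}H(J_k|X^n).
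\end{align*}
By Han's inequality \cite{han}, the average of $H(J_{\mathcal S}|Z^n)$ over all $\mathcal S$ of size $s$ is at least $\frac smH(J|Z^n)$. Therefore
\begin{align}
\max_{|\mathcal S|=s}I(X^n;J_{\mathcal S}|Z^n)\ge\frac smI(X^n;J|Z^n).\label{hanineq}
\end{align}

The rest is the standard single-encoder converse (cf.\ \cite{vp}). It uses only $J-\tilde X^n-(X^n,Z^n,T^n)$, which also holds when the agents pool their observations. Put
\begin{align*}
V_t=(J,T^{t-1},Z_{t+1}^n),\qquad U_t=(V_t,X_{t+1}^n,T_{t+1}^n).
\end{align*}
Then $V_t-U_t-\tilde X_t-(X_t,Z_t,T_t)$, and $\hat X_t$ is a function of $(U_t,T_t)$. We have
\begin{align*}
&I(X^n;J|Z^n)=I(X^n;J|T^n)+I(J;T^n)-I(J;Z^n)\\
&\overset{\rm(a)}=\sum_{t=1}^n\big\{I(X_t;J|T^n,X_{t+1}^n)+I(V_t;T_t)-I(V_t;Z_t)\big\}\\
&\overset{\rm(b)}=\sum_{t=1}^n\big\{I(X_t;U_t|T_t)+I(V_t;T_t)-I(V_t;Z_t)\big\}\\
&\overset{\rm(c)}=\sum_{t=1}^n\big\{I(X_t;U_t|V_t,T_t)+I(X_t;V_t|Z_t)\big\}.
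\end{align*}
Step (a) is the chain rule together with the Csisz\'ar sum identity \cite[Ch.~2]{gk} and the independence of different letters. Step (b) uses that independence and the chain $Z_{t+1}^n-(X_{t+1}^n,T_{t+1}^n)-(J,X_t,T^t)$. Step (c) uses $V_t-X_t-(Z_t,T_t)$.

Adjoining a uniform time index to $V_t$ and $U_t$ gives a triple admissible for $D+\delta$. With \eqref{hanineq}, this shows $L+\delta\ge\frac smL^*(D+\delta)$. Now let $\delta\downarrow0$. \qed

\section{Proof of Theorem \ref{th-bsc}}\label{apD}
The limit is given by Theorem \ref{th-joint}, since $L^*(D)=1-h(D)$. Write $\mathcal X=\{+,-\}$. For a scheme in \eqref{bt}, let $\varepsilon\in[0,1/2]$ be the smaller of the two posterior probabilities of $X$ given $(U_{[1:m]},Q)$. Then $\mathbb E[\varepsilon]\le D$, and the objective equals $1-\mathbb E[h(\varepsilon)]$.

Suppose that $L^{\rm BT}(D)\le1-h(D)$. The function
\begin{align*}
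\Delta(\varepsilon)=h(D)+h'(D)(\varepsilon-D)-h(\varepsilon)
\end{align*}
is continuous and nonnegative, and it vanishes only at $D$. Since $h'(D)>0$, there is a sequence of schemes with $\mathbb E[\Delta(\varepsilon)]\to0$. Fixing the best value of $Q$ in each, we get schemes without time sharing in which $\varepsilon\to D$ in probability. The number of agents may vary along the sequence.

Let $\Lambda_k=\ln\big(P(U_k|+)/P(U_k|-)\big)$ and $\Lambda=\sum_k\Lambda_k$. Put $\lambda_p=\ln\frac{1-p}{p}$ and $\lambda_D=\ln\frac{1-D}{D}>\lambda_p$. As $U_k$ is obtained from $Y_k$, we have $|\Lambda_k|\le\lambda_p$. Also $|\Lambda|\to\lambda_D$ in probability under each value of $X$. Pass to a subsequence on which $\Pr\{\Lambda>0|\pm\}\to\alpha_\pm$. Because $\Lambda$ is the log-likelihood ratio, $\alpha_+=e^{\lambda_D}\alpha_-$ and $1-\alpha_+=e^{-\lambda_D}(1-\alpha_-)$. Thus $\alpha_+=1-D$.

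Given $X=+$, the $\Lambda_k$ are independent. Let $\chi_k$ and $\chi=\prod_k\chi_k$ be the conditional characteristic functions of $\Lambda_k$ and $\Lambda$, and let $\theta=\pi/(2\lambda_D)$. Then
\begin{align}
|\chi(\theta)|\to1-2D,\qquad|\chi(2\theta)|\to1.\label{chars}
\end{align}
With $\Lambda_k'$ an independent copy of $\Lambda_k$, put $u=\theta(\Lambda_k-\Lambda_k')$. Then $|\chi_k(\theta)|^2=\mathbb E[\cos u]$, $|\chi_k(2\theta)|^2=\mathbb E[\cos2u]$, and $|u|\le u_0=\pi\lambda_p/\lambda_D<\pi$. Moreover,
\begin{align*}
1-\cos2u=2(1+\cos u)(1-\cos u)\ge\kappa(1-\cos u),
\end{align*}
where $\kappa=2(1+\cos u_0)>0$. Consequently,
\begin{align*}
\kappa\big(1-|\chi(\theta)|^2\big)&\le\kappa\sum_k\big(1-|\chi_k(\theta)|^2\big)\\
&\le\sum_k\big(1-|\chi_k(2\theta)|^2\big)\le-\ln|\chi(2\theta)|^2.
\end{align*}
By \eqref{chars}, the right side tends to $0$ and the left side tends to $4\kappa D(1-D)>0$. This is a contradiction. \qed

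\section{Proof of Theorem \ref{th-dich}}\label{apE}
\noindent\emph{i) Upper bounds}: If $F$ is estimable, apply Lemma \ref{coins} with $n=r=1$ and $\beta=D$ to a statistic whose mean has the level sets of $\phi$. The bits are independent of $X$ given $F$, so Lemma \ref{derand} gives case 1).

In general, use Theorem \ref{th-disc} with $\beta=D$ and $N=\lfloor(m/\log(2/D))^{1/K}\rfloor$, which is at least $2$ when $C$ is large. By properties 2) and 3), the excess leakage is at most $j^2\log(N+1)/N=O(N^{-1/2})$. Lemma \ref{derand} gives the upper bound in case 2).

\noindent\emph{ii) A comparison for one letter}: From here on information is measured in nats, which affects only the constants. Let $\mathcal W_F$ be the space of those $\psi\in\mathcal W$ that are functions of $\phi$. A generic $\psi_0\in\mathcal W_F$ separates every pair of symbols that some member of $\mathcal W_F$ separates. Put $E=\psi_0(X)$. Then $E$ is a function of $F$, and every member of $\mathcal W_F$ is a function of $E$. If $F$ is not estimable, then $H_0=H(F|E)>0$. Let $p_*=\min_xP_X(x)$ and $w=\min_{x,y}W(y|x)$.

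\begin{Lemma}\label{compare}
There is a constant $C_1$ such that every finite $U$ with $U-Y-X$ satisfies
\begin{align}
I(X;U|E)\le\omega\big(I(X;U|F)\big),
\end{align}
where $\omega(\iota)=C_1\sqrt\iota$. If $w>0$, one can take $\omega(\iota)=C_1\iota$.
\end{Lemma}
\begin{proof}
Let $\Pi_E$ and $\Pi_F$ denote conditional expectation given $E$ and $F$, and let $\|\cdot\|_i$ be the norm of $L^i(P_X)$. On $\mathcal W$, the linear map $\psi\mapsto\psi-\Pi_E\psi$ vanishes on the kernel $\mathcal W_F$ of $\psi\mapsto\psi-\Pi_F\psi$. As the dimension is finite,
\begin{align}
\|\psi-\Pi_E\psi\|_i\le C_2\|\psi-\Pi_F\psi\|_i,\quad\psi\in\mathcal W,\ i=1,2.\label{lin}
\end{align}
Each function $\psi_u(x)=P(u|x)$ lies in $\mathcal W$, and $\psi_u\le\Pi_E\psi_u/p_*$. Using $\ln z\le z-1$, then \eqref{lin}, and then Pinsker's inequality, we obtain
\begin{align*}
I(X;U|E)&=\sum_u\mathbb E\Big[\psi_u\ln\frac{\psi_u}{\Pi_E\psi_u}\Big]\\
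&\le\frac1{p_*}\sum_u\|\psi_u-\Pi_E\psi_u\|_1\le\frac{C_2}{p_*}\sqrt{2I(X;U|F)}.
\end{align*}

If $w>0$, then $\bar\psi_u=\psi_u/P_U(u)$ takes values in $[w,1/w]$. On this interval the second derivative of $z\ln z$ lies in $[w,1/w]$. By Taylor's formula, for $G\in\{E,F\}$, the quantity $I(X;U|G)$ lies between $w/2$ and $1/(2w)$ times
\begin{align*}
\textstyle\sum_uP_U(u)\|\bar\psi_u-\Pi_G\bar\psi_u\|_2^2.
\end{align*}
The linear bound now follows from \eqref{lin} with $i=2$.
\end{proof}

\noindent\emph{iii) Lower bounds on $L_m(D)$}: Fix $D_1\in(0,1/2)$ with $h(D_1)+D_1\ln|\mathcal X|<H_0/2$, and set $D_0=D_1/2$. Consider any code with distortion at most $D_1$, and put $\iota=\frac1nI(X^n;J|F^n)$. Fix an agent $k$ and let $U_t=(J_k,F^{n\backslash t})$, so that $U_t-Y_{k,t}-X_t$. The letters $X_t$ are independent given $F^n$. Hence
\begin{align*}
\sum_tI(X_t;U_t|F_t)=\sum_tI(X_t;J_k|F^n)\le I(X^n;J_k|F^n)\le n\iota.
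\end{align*}
Since $E$ is a function of $F$ and different letters are independent,
\begin{align*}
I(F^n;J_k|E^n)&=\sum_tI(F_t;J_k,F^{t-1},E^{n\backslash t}|E_t)\\
&\le\sum_tI(X_t;U_t|E_t)\le n\,\omega(\iota),
\end{align*}
by Lemma \ref{compare} and the concavity of $\omega$. Therefore $I(X^n;J_k|E^n)\le n(\omega(\iota)+\iota)$. Fano's inequality and the conditional independence of the messages give
\begin{align*}
\frac{nH_0}{2}&\le I(X^n;J|E^n)\\
&\le\sum_{k=1}^mI(X^n;J_k|E^n)\le nm\big(\omega(\iota)+\iota\big).
\end{align*}
Thus $\iota\ge c/m^2$ in general, and $\iota\ge c/m$ if $w>0$.

\noindent\emph{iv) Lower bound on $L^{\rm BT}(D)$}: Let $w>0$. Fix a value of $Q$ in \eqref{bt}, and let $\iota=I(X;U_{[1:m]}|F)$ for this value. For $x,x'$ with $\phi(x)=\phi(x')$, define
\begin{align*}
\rho_k(x,x')=\textstyle\sum_u\sqrt{P_{U_k|X}(u|x)P_{U_k|X}(u|x')}.
\end{align*}
The likelihood ratios of $U_k$ lie in $[w,1/w]$. Bounding relative entropy by the $\chi^2$-divergence shows that the relative entropy between $P_{U_k|X}(\cdot|x)$ and $P_{U_k|X}(\cdot|x')$ is at most $\frac8w(1-\rho_k(x,x'))$. By convexity,
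\begin{align}
I(X;U_k|F)\le-\frac8w\sum_{\phi(x)=\phi(x')}\ln\rho_k(x,x').\label{hell}
\end{align}
The product $\prod_k\rho_k(x,x')$ is the same coefficient for the laws of $U_{[1:m]}$ given $x$ and given $x'$. It is at least one minus their total variation distance. By Pinsker's inequality, each of these laws is within $\sqrt{\iota/(2p_*)}$ of the law given $F=\phi(x)$. So the product is at least $1-\sqrt{2\iota/p_*}$. For $\iota<p_*/2$, Lemma \ref{compare} and \eqref{hell} yield
\begin{align*}
I(X;U_{[1:m]}|E)&\le\sum_kI(X;U_k|E)\\
&\le-\frac{8C_1|\mathcal X|^2}{w}\ln\Big(1-\sqrt{2\iota/p_*}\Big).
\end{align*}
Hence there is $\iota_0>0$, independent of $m$, such that $\iota\le\iota_0$ implies $I(X;U_{[1:m]}|E)\le H_0/2$. In that case $H(F|U_{[1:m]})\ge H_0/2$, and by Fano's inequality the error probability exceeds $D_1$. If the overall distortion is at most $D_0=D_1/2$, such values of $Q$ have total probability at most $1/2$. Therefore $L^{\rm BT}(D)\ge\iota_0/2$. \qed

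\end{document}
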